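# Discrete Richman Bidding: A Scaling Limit and the Strength of Bidding Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scoring games of Larsson, Patel and Rai (2020), in which two players bid whole dollars for each move, the winner pays the loser, and a marker resolves ties. We let the total budget TB grow while each player holds a positive share of it.

For finite rulesets that satisfy an ergodicity condition, and games of length proportional to TB, we prove that the rescaled maximin score converges. The limit is determined by a Hamilton–Jacobi equation. The condition holds if bids are unrestricted and each player's moves form a strongly connected graph. If the players also have the same weighted moves, we find the exact length, possibly infinite, up to which an interval of budgets obtains the random-turn score to leading order.

We then classify partizan bidding sets by asymptotic strength, for games with one point per move and arbitrary bidding sets containing 0. Each pair of sets has a *strength* $\sigma$. On all sufficiently large heaps, a budget of $p$ dollars yields the score $(p-\mathrm{TB}/2)/d+\sigma\,\mathrm{TB}+o(\mathrm{TB})$, where $d$ is the least positive bid. Strength can be computed to any precision, and it is not transitive.

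## 1 Introduction

Two players share a large sum of money equally, and face a much larger heap of pebbles. The pebbles are auctioned one by one, and the winner of each auction pays the loser. You may bid only 0 or 2 dollars, and your opponent only 0 or 3. Who is better off? Your pebbles are cheaper, but he can outbid you. If he collects your money and spends everything on the last pebbles, he ends ahead, by about one pebble for every twelve dollars in play. Had his bid been 5 dollars, you would have ended ahead. Yet a 5-dollar bidder beats a 3-dollar bidder. So bidding sets cannot be ranked, and it is far from clear what happens with richer sets, such as odd bids against even bids.

These games belong to the framework of Larsson, Patel and Rai [16]. Left (she) maximizes a common score and Right (he) minimizes it. They hold $p$ and $q$ dollars, where $p+q=\mathrm{TB}$. The higher bidder moves and pays the bid to the opponent. A tie is won by the holder of a marker, who then gives up the marker as well. In a *unitary* game each move is worth one point to the mover.

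For $\mathrm{TB}=0$ this is alternating play. For a fixed game and large TB one expects continuous Richman bidding, which is governed by the game where a fair coin decides each turn. We describe the passage between these two conventions when the game is long and the budget is large. This description is also the key to a problem posed in [16]: to classify partizan bidding sets by asymptotic player strength.

### 1.1 Related Work

Lazarus et al. [17] introduced threshold budgets and related continuous bidding to random-turn play. Avni, Henzinger and Chonev [2] showed that, on a strongly connected graph, the mean payoff under continuous bidding is the random-turn mean payoff, whatever the initial positive budgets.

Develin and Payne [12] introduced discrete bidding, and showed that a *fixed* game with many chips behaves like its continuous version. For their tie rule, Avni and Sadhukhan [3] established threshold budgets in mean-payoff games with a *fixed* number of chips. Kant et al. [15] developed the normal-play theory. In [16], unitary games with unrestricted bids are shown to have eventual period 2. We know of no earlier result on the joint limit studied here, or on the strength of partizan bidding sets. Restricted wagers have been compared in a different setting, that of gamblers in a casino [5].

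Several of our tools are borrowed. Auctions in which money counts towards the payoff go back to Berlekamp [6]. The convergence proof follows the method of Barles and Souganidis [4], which Chatterjee and Souganidis [7] applied to deterministic growth models. We combine it with averaging over states, as in homogenization [14]. We solve the limit equation by Dafermos's front tracking [11]. The process in Section 4.2 generalizes chip-firing on a line [1].

### 1.2 Our Contribution

There are three main results. Each assumes that both bidding sets contain 0 and that $p/\mathrm{TB}$ stays away from 0 and 1.

In Section 2 we attach a piecewise linear function $F$ to each *ergodic* ruleset. In Section 3 we prove that, for heaps of size proportional to TB, the maximin score is governed by the equation $u_t+F(u_x)=0$ (Theorem 6).

If $F$ is within a constant of a linear function, as it is for strongly connected games with common weighted moves and unrestricted bids, there is an explicit critical heap size $t^*\,\mathrm{TB}$ (Theorem 10). For these games, an interval of budgets obtains the random-turn score below that size, and no interval does above it.

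In Section 4 we treat unitary games with arbitrary bidding sets, finite or infinite. Here the heap tends to infinity first, as in [16]. We determine both the maximin and the minimax score up to $o(\mathrm{TB})$ (Theorem 14), and we evaluate the strength in closed form for two families.

## 2 Threshold properties

A *ruleset* consists of a finite set $X$ of board positions, nonempty finite sets of Left moves and Right moves at each position, and bidding sets $\mathcal B_L,\mathcal B_R\subseteq\mathbb N_0$ that contain 0. The bidding sets do not depend on TB, and bids are *unrestricted* if both equal $\mathbb N_0$. A move leads to a board position and adds an integer weight, of absolute value at most $M$, to the score. Every move also removes one pebble from a heap, and play stops when the heap is empty.

A *state* $z$ is a board position together with the identity of the marker holder. A *declaration* is a bid together with an intended move. Let Left declare $a$, with bid $\ell$, and let Right declare $b$, with bid $r$. This determines the next state $z'$, the weight $\omega$ of the move played, and Left's receipt $\delta$. Here $\delta=-\ell$ if she wins the auction, and $\delta=r$ otherwise. Note that $r=0$ always gives $\delta=-\ell$.

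**Definition 1 (Maximin Function).** Let $\nu_0=0$ and
$$\nu_n(z,p)=\max_{a:\ \ell\le p}\ \min_{b:\ r\le \mathrm{TB}-p}\big[\omega+\nu_{n-1}(z',p+\delta)\big].$$
The minimax function $\bar\nu_n$ is defined with max and min interchanged.

We have $\nu_n\le\bar\nu_n$, and the value in mixed strategies lies between them. The *conjugate* ruleset exchanges the players and negates the weights. If stars denote conjugation, then $\bar\nu_n(z,p)=-\nu_n^*(z^*,\mathrm{TB}-p)$.

We first remove the budgets, and let each point be worth $w$ dollars.

**Definition 2 (Credit Game).** For $w\ge0$, let $c_0^w=0$ and
$$c_n^w(z)=\max_a\ \min_b\big[w\omega+\delta+c_{n-1}^w(z')\big],$$
where all bids in $\mathcal B_L$ and $\mathcal B_R$ are allowed. The ruleset is *ergodic* if for every $W$ there is a constant $C_W$ such that $|c_n^w(z)-c_n^w(z')|\le C_W$ for all $n$, all states $z,z'$, and all $w\le W$.

The extrema are attained, since winning with a very large bid is worse than bidding 0.

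**Lemma 3 (Credit Curve).** *For an ergodic ruleset there is a function $F$ such that $|c_n^w(z)-nF(w)|\le C_W$ for $w\le W$. It satisfies $F(0)=0$, it is $M$-Lipschitz, and it has finitely many linear pieces on each bounded interval.*

*Proof.* The recursion preserves order and commutes with adding constants. Hence $\max_z c_n^w$ is subadditive in $n$, and $\min_z c_n^w$ is superadditive. By ergodicity the two have the same growth rate $F(w)$, and $nF(w)$ lies between them. Bidding 0 shows that $F(0)=0$, and clearly $|c_n^w-c_n^{w'}|\le nM|w-w'|$.

For $w\le W$, a Left bid above $C_W+2MW$ is worse than the bid 0. Among Right's bids above this bound, only the least matters. So $c_n^w$ is the $n$-round value of a finite game of perfect information whose payoffs are affine in $w$. Such a game has optimal positional strategies for the mean payoff [13]. Thus on $[0,W]$, $F$ is a maximum of finitely many minima of finitely many cycle means, each affine in $w$. ∎

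**Lemma 4 (Connected Rulesets).** *Suppose that bids are unrestricted, and that Right's moves form a strongly connected graph on $X$. Then the ruleset is ergodic.*

*Proof.* Fix $n$ and $w\le W$. Put $H=MW$ and $D(z)=\max c_n^w-c_n^w(z)\ge0$. The recursion is nonexpansive in the supremum norm, so $|c_{n+1}^w-c_n^w|\le H$. Let Left make an optimal declaration at $z$ with $n+1$ pebbles. Every reply satisfies
$$D(z')\le D(z)+2H+\delta .$$
The reply $r=0$ shows that $\ell\le D(z)+2H$. Hence the replies $r=\ell$ and $r=\ell+1$ both give $D(z')\le 2D(z)+4H+1$.

The first of these replies transfers the marker. The second leaves it in place and makes any Right move. From a state with $D=0$, every state can therefore be reached by at most $|X|$ such replies. Thus $D\le 2^{|X|}(4H+1)$. ∎

To restore the budgets, we ask how many dollars Left needs in order to score at least $s$. For a real function $f(z,s)$, with $s\in\mathbb Z$, define
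$$(Sf)(z,s)=\min_a\ \max_b\big[f(z',s-\omega)-\delta\big],$$
again without budget constraints. The operator $S$ preserves order, and it commutes with adding constants and with translations in $s$. The value $Sf(z,s)$ depends only on the values $f(z',s')$ with $|s'-s|\le M$. Since either player may bid 0,
$$\min_{z',\,|s'-s|\le M}f(z',s')\ \le\ Sf(z,s)\ \le\max_{z',\,|s'-s|\le M}f(z',s').\tag{1}$$
On linear functions, $S$ is the credit game:
$$f(z,s)=ws\quad\Longrightarrow\quad S^nf(z,s)=ws-c_n^w(z).\tag{2}$$

**Lemma 5 (Thresholds).** *Let $0\le p\le\mathrm{TB}$.*

*(a) Suppose that $f\ge0$, and that $f(z,s)>\mathrm{TB}$ for $s>0$. Then $p\ge S^nf(z,s)$ implies $\nu_n(z,p)\ge s$.*

*(b) Let $D>0$. Suppose that $f\le\mathrm{TB}-D$, that $f(z,s)\le0$ for $s\le0$, and that*
$$S^{j+1}f(z,s)\le S^jf(z',s')+D$$
*for all $j<n$, all $z,z'$ and all $|s-s'|\le M$. Then $p<S^nf(z,s)$ implies $\nu_n(z,p)<s$.*

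*Proof.* Both statements hold for $n=0$, and we use induction.

(a) Left has a declaration such that $p+\delta\ge S^{n-1}f(z',s-\omega)$ for every reply. The right side is nonnegative by (1), so the reply $r=0$ shows that $\ell\le p$. The declaration is therefore legal, and induction applies.

(b) By (1) we have $p<\mathrm{TB}-D$, so $q>D$. Given a legal Left declaration, some reply satisfies
$$p+\delta<S^{n-1}f(z',s-\omega).\tag{3}$$
We need a legal one. If this reply wins the auction, then $p+r<\mathrm{TB}$, so it is legal. If it loses and $\ell\le q$, it is legal because $r\le\ell$. If $\ell>q$, Right bids 0 instead. Then $p-\ell<S^nf(z,s)-D$, which implies (3). ∎

## 3 The scaling limit

Fix an ergodic ruleset, put $F(w)=0$ for $w<0$, and consider the equation
$$u_t+F(u_x)=0.\tag{4}$$
Think of $u(t,x)$ as the share of the money that Left needs to score $x\,\mathrm{TB}$ on a heap of size $t\,\mathrm{TB}$.

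Solutions are meant in the viscosity sense. A *subsolution* is an upper semicontinuous $u$ such that $\psi_t+F(\psi_x)\le0$ at each local maximum of $u-\psi$ with $t>0$, for every smooth $\psi$. It suffices to test strict maxima. *Supersolutions* are defined symmetrically, and a solution is both. We use two standard facts [8, 9, 10].

- Bounded uniformly continuous initial data have a unique bounded uniformly continuous solution.
- (*Comparison.*) Let $\Omega$ be $\mathbb R$ or an open half-line. Let $u$ be a subsolution and $v$ a supersolution on $[0,T)\times\overline\Omega$, both of at most linear growth. If $u\le v$ for $t=0$ and on $[0,T)\times\partial\Omega$, then $u\le v$.

The unbounded domain is harmless, because $F$ is $M$-Lipschitz: one may subtract $\varepsilon e^{(M+1)t}(1+x^2)$ from $u$.

Let $R_W(x)=\min\{1,\max\{0,Wx\}\}$, and let $u_W$ be the solution of (4) with initial data $R_W$. Let $k\in(0,\infty]$ be the first break point of $F$ on $(0,\infty)$, and let $\mu$ be the slope of $F$ on $[0,k)$.

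**Theorem 6 (Scaling Limit).** *Consider an ergodic ruleset, and let $t\ge0$ and $0<\beta<1$. For large $W$, the equation $u_W(t,x)=\beta$ has a unique solution $x=V_W(t,\beta)$, and $V=\lim_{W\to\infty}V_W$ exists.*

*(i) If $\mathrm{TB}\to\infty$, $n/\mathrm{TB}\to t$ and $p/\mathrm{TB}\to\beta$, then for every state $z$,*
$$\nu_n(z,p)/\mathrm{TB}\to V(t,\beta).$$

*(ii) There is a constant $\xi$ such that $V(t,\beta)-\mu t\to\xi+\beta/k$ as $t\to\infty$, uniformly in $\beta$.*

*(iii) Let $A_n(z)$ be the value of $n$ moves of alternating play. If the differences $A_n(z)-A_n(z')$ are bounded, then $\mu=\lim A_n(z)/n$.*

We first solve (4), and then show that the thresholds follow the solution.

### 3.1 Fronts

If $k=\infty$, then $u_W(t,x)=R_W(x-\mu t)$, so that $V=\mu t$ and $\xi=0$. Otherwise we have the following description.

**Lemma 7 (Fronts).** *Let $k\le W<\infty$. For each $t$, the function $u_W(t,\cdot)$ is piecewise linear, and it rises from 0 to 1 on a single bounded interval, with slopes in $[k,W]$. There is a number $\xi_W$ such that*
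$$u_W(t,x)=R_k(x-\mu t-\xi_W)$$
*for all sufficiently large $t$.*

*Proof.* Let $\Pi$ consist of $0$, $W$ and the break points of $F$ between them. Its least positive element is $k$.

Consider a corner with slope $v\in\Pi$ on its left and slope $v'\in\Pi$ on its right. If $v<v'$, take the lower convex envelope of $F$ on $[v,v']$. If $v>v'$, take the upper concave envelope on $[v',v]$. Each maximal linear piece of the envelope has end points $w,w'\in\Pi$. It gives a *front*, which is a corner between the slopes $w$ and $w'$ that moves at speed
$$\frac{F(w')-F(w)}{w'-w}.$$
These fronts fan out from the original corner. Between them we place affine solutions $wx-tF(w)+\text{const}$.

We resolve the two corners of $R_W$ in this way, and whenever fronts meet we resolve the new corner. At a convex front $F$ lies above its chord between $w$ and $w'$, and at a concave front it lies below. These are exactly the viscosity inequalities at the front. By uniqueness, applied between consecutive meetings, the construction gives $u_W$.

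From left to right, the slopes increase from 0 to a top slope and then decrease to 0. A new corner inserts only slopes between its own two, so this shape persists. If the piece with the top slope disappears at a meeting, the top slope drops. This happens at most $|\Pi|$ times.

At any other meeting the fronts are all convex or all concave, and their speeds decrease from left to right. In the convex case their chords form a concave polygon lying below $F$. So $F$ lies above the chord that joins the ends of the polygon, and a single front emerges. The concave case is symmetric. Such meetings reduce the number of fronts, so there are finitely many meetings in all.

After the last meeting no piece shrinks. The total rise is 1, so no piece of positive slope grows either. Hence all fronts have the same speed $\mu'$. Between 0 and the top slope, the convex fronts give $F(w)\ge\mu'w$, and the concave fronts give $F(w)\le\mu'w$. Therefore the top slope is $k$, and $\mu'=\mu$. ∎

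Thus $V_W$ is well defined, and it is $1/k$-Lipschitz in $\beta$. For $W'\ge W$ we have $R_W(x)\le R_{W'}(x)\le R_W(x+1/W)$. By comparison, the limits $V=\lim V_W$ and $\xi=\lim\xi_W$ exist, and
$$V_W-1/W\le V\le V_W,\qquad \xi_W-1/W\le\xi\le\xi_W.\tag{5}$$

### 3.2 Convergence of the Thresholds

For real $N>0$, put $f_N(z,s)=NR_W(s/N)$.

**Lemma 8 (Convergence).** *For all $W$ and $T$, as $N\to\infty$,*
$$\sup_{n\le TN,\ z,\ s}\big|N^{-1}S^nf_N(z,s)-u_W(n/N,s/N)\big|\to0 .$$

*Proof.* Write $U_N(n,z,s)=N^{-1}S^nf_N(z,s)$. This is nondecreasing in $s$. By (1),
$$R_W\big((s-nM)/N\big)\le U_N(n,z,s)\le R_W\big((s+nM)/N\big).\tag{6}$$
Let $\overline u(t,x)$ and $\underline u(t,x)$ be the upper and lower limits of $U_N(n,z,s)$ as $N\to\infty$ and $(n/N,s/N)\to(t,x)$, with $z$ arbitrary. They are upper and lower semicontinuous respectively, and nondecreasing in $x$. By (6), both equal $R_W$ at $t=0$.

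Suppose that $\overline u-\psi$ has a strict local maximum at $(t,x)$, where $t>0$. By monotonicity, $w=\psi_x(t,x)\ge0$. Along a sequence $N\to\infty$, there are points $(n_N,z_N,s_N)$ that maximize $U_N(n,z,s)-\psi(n/N,s/N)$ over a fixed neighborhood of $(t,x)$, with $(n_N/N,s_N/N)\to(t,x)$.

Fix $j\ge1$. For all $z$ and all $|s-s_N|\le jM$, maximality gives
$$S^{n_N-j}f_N(z,s)\le S^{n_N}f_N(z_N,s_N)-j\psi_t(t,x)+w(s-s_N)+o(1).$$
Apply $S^j$ and evaluate at $(z_N,s_N)$. By (2),
$$0\le-j\psi_t(t,x)-c_j^w(z_N)+o(1).$$
By Lemma 3, $\psi_t(t,x)+F(w)\le C_w/j$. Since $j$ is arbitrary, $\overline u$ is a subsolution. The same argument, with the inequalities reversed, shows that $\underline u$ is a supersolution.

Comparison gives $\overline u\le u_W\le\underline u$, so the convergence is locally uniform. By (6) it is uniform for $n\le TN$. ∎

*Proof of Theorem 6.* (i) Put $N=\mathrm{TB}+1$ and
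$$f(z,s)=f_N(z,s+\lceil N/W\rceil).\tag{7}$$
This function satisfies the hypothesis of Lemma 5(a). If $x<V_W(t,\beta)-1/W$, then $u_W(t,x+1/W)<\beta$. By Lemma 8, $S^nf(z,\lfloor x\,\mathrm{TB}\rfloor)\le p$ for large TB. Hence
$$\liminf\nu_n(z,p)/\mathrm{TB}\ge V_W(t,\beta)-1/W.$$

Next take $0<\varepsilon<1-\beta$, $N=(1-\varepsilon)\mathrm{TB}$ and $D=\varepsilon\,\mathrm{TB}$. By Lemma 8 and the uniform continuity of $u_W$, the function $f_N$ satisfies the hypotheses of Lemma 5(b) for large TB. In the same way we obtain
$$\limsup\nu_n(z,p)/\mathrm{TB}\le V_W\big(t,\beta/(1-\varepsilon)\big).$$
Let $\varepsilon\to0$, and then let $W\to\infty$.

(ii) This follows from Lemma 7 and (5).

(iii) Let $C$ bound the differences, and let $w(2M+C)\le1$. We claim that $c_n^w=wA_n$. If this holds for $n-1$, a change of move and state is worth at most $w(2M+C)$ dollars, whereas outbidding 0 costs at least one dollar. So either player secures $wA_n$ by bidding 0. Thus $F(w)=w\lim A_n/n$ for small $w$. ∎

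### 3.3 A Critical Heap Size

Let $g_n$ be the value of the $n$-move random-turn game, as a function on $X$. Thus $g_0=0$ and $g_n=(g_n^++g_n^-)/2$. Here $g_n^+$ is the maximum over Left moves of the weight plus $g_{n-1}$ at the new position, and $g_n^-$ is the corresponding minimum over Right moves. We say that *there is no random-turn zugzwang* if always $g_n^+\ge g_n^-$. This is automatic when the players have the same weighted moves.

**Lemma 9 (Random Turns).** *Consider an ergodic ruleset with unrestricted bids and no random-turn zugzwang. Then $\rho=\lim g_n/n$ exists and is constant on $X$, and $|F(w)-\rho w|\le1$ for all $w\ge0$.*

*Proof.* Let $\Delta=w(g_n^+-g_n^-)/2$. Suppose that Left bids $\lfloor\Delta\rfloor$ with her best random-turn move. Then
$$w\omega+\delta+wg_{n-1}\ge\min\{wg_n^+-\Delta,\ wg_n^-+\Delta-1\}=wg_n-1,$$
where $g_{n-1}$ is evaluated at the new position. Right has the symmetric strategy. By induction, $|c_n^w-wg_n|\le n$. So every limit point of $g_n/n$ is within $1/w$ of $F(w)/w$, for every $w>0$. ∎

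**Theorem 10 (Critical Heap Size).** *Consider an ergodic ruleset for which $G(w)=F(w)-\rho w$ is bounded on $[0,\infty)$, for some $\rho$. Put*
$$\alpha=-\inf G,\qquad\gamma=\sup G,\qquad t^*=1/(\alpha+\gamma)\in(0,\infty].$$
*If $0<t<t^*$, then*
$$V(t,\beta)-\rho t=\begin{cases}\displaystyle\inf_{w>0}\frac{\beta+tG(w)}{w}<0,&\beta<\alpha t,\\[2mm]0,&\alpha t\le\beta\le1-\gamma t,\\[1mm]\displaystyle\sup_{w>0}\frac{\beta-1+tG(w)}{w}>0,&\beta>1-\gamma t.\end{cases}$$
*If $t\ge t^*$, then $V(t,\beta)$ is strictly increasing in $\beta$.*

In the setting of Lemma 9, the budget shares that obtain the random-turn score thus form an interval of length $1-t/t^*$ for $t<t^*$. Moreover $t^*\ge1/2$, and $t^*$ is finite whenever $\mu\ne\rho$.

*Proof.* Replacing $x$ by $x+\rho t$, we may assume that $\rho=0$. The fans that issue from a single convex corner and from a single concave corner are the solutions
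$$P_W(t,x)=\max_{0\le w\le W}\big(wx-tG(w)\big),\qquad Q_W(t,x)=1+\min_{0\le w\le W}\big(wx-tG(w)\big).$$
Comparison on the line gives $Q_W(t,x-1/W)\le u_W(t,x)\le P_W(t,x)$. Hence, for $t\le t^*$,
$$u_W(t,0)\le P_W(t,0)\le\alpha t\le1-\gamma t\le Q_W(t,0)\le u_W(t,1/W).$$
These are the boundary inequalities needed for comparison on half-lines. For $t\le t^*$ we get
$$u_W(t,x)\ge P_W(t,x-1/W)\ \text{ for }x\le1/W,\qquad u_W(t,x)\le Q_W(t,x)\ \text{ for }x\ge0 .$$

So $u_W$ converges to $P=\sup_WP_W$ for $x<0$, and to $Q=\inf_WQ_W$ for $x>0$. The function $P(t,\cdot)$ is convex, vanishes far to the left, and tends to $\alpha t$ at 0. Likewise $Q(t,\cdot)$ is concave, equals 1 far to the right, and tends to $1-\gamma t$ at 0. Solving $P=\beta$ and $Q=\beta$ gives the outer cases of the formula. The jump at 0, together with the continuity of $V$ in $\beta$, gives the middle case.

At time $t^*$ the limit is continuous, with some modulus of continuity $m$. The monotone functions $u_W(t^*,\cdot)$ converge to it uniformly. By comparison with translates, for $t\ge t^*$,
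$$u_W(t,x+1/W)-u_W(t,x)\le m(1/W)+o(1)\to0,$$
uniformly in $x$. If $V(t,\beta)=V(t,\beta')$, then $|V_W(t,\beta)-V_W(t,\beta')|\le1/W$ by (5). Hence $\beta=\beta'$. ∎

**Example 11 (Two in a Row).** Let bids be unrestricted, and let Left score a point whenever she wins an auction immediately after winning the previous one. There are no other points. The board position is $A$ if Left moved last, and $B$ otherwise.

Put $\varphi(g)=\max_{\ell\in\mathbb N_0}\min\{\ell,g-\ell\}$. Consider one auction of the credit game. Before payment, let losing it and then holding the marker be worth 0 to Left, and let winning it and then lacking the marker be worth $g\ge0$. Suppose that after either move the marker is worth between 0 and 1. Then the auction is worth $g-\varphi(g)$ to her with the marker, and $\varphi(g)$ without it. The difference again lies in $[0,1]$.

Now let $g\ge0$ solve $\varphi(g+w)=2g-\varphi(g)$. Assign the value $g$ to $A$ without the marker, and 0 to $B$ with it. Let the marker be worth $g+w-2\varphi(g+w)$ at $A$ and $g-2\varphi(g)$ at $B$. One round adds $g-\varphi(g)$ to all four values.

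For $0\le w\le4$, a solution $g$ is the piecewise linear function of $w$ through
$$(0,0),\ (1,0),\ (\tfrac32,\tfrac12),\ (\tfrac52,\tfrac12),\ (3,1),\ (4,1).$$
Adding 4 to $w$ adds 2 to the solution. So the ruleset is ergodic, $F=g$ on $[0,4]$, and $F(w+4)=F(w)+1$. Hence $\rho=\alpha=\gamma=1/4$ and $t^*=2$. For $t<2$, Theorems 6 and 10 give
$$\nu_n=\min\{p,\ \max\{n/4,\ (n-q)/3\}\}+o(\mathrm{TB}).$$

## 4 Partizan bidding sets

We now consider unitary games. There is one board position, Left's move has weight $1$, and Right's move has weight $-1$. The sets $\mathcal B_L$ and $\mathcal B_R$ contain 0, and we assume that they are not both $\{0\}$. Let $d$ be the least positive element of their union.

The uniqueness properties of [16] can fail here. For instance, take both sets equal to $\{0,1\}$, one pebble, and $\mathrm{TB}=3$. Left wins with one dollar and the marker, but loses with two dollars and no marker. We therefore bound the maximin and minimax functions separately.

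### 4.1 Territories

Let $\lfloor w\rfloor_L$ and $\lfloor w\rfloor_R$ be the largest bids of Left and Right that do not exceed $w$. The *territories* of the players are
$$T_L=\{w\ge0:\lfloor w\rfloor_L>\lfloor w\rfloor_R\},\qquad T_R=\{w\ge0:\lfloor w\rfloor_R>\lfloor w\rfloor_L\}.$$

**Lemma 12 (Territories).** *Every unitary game is ergodic, and*
$$F(w)=\operatorname{dist}(w,\mathbb R\setminus T_L)-\operatorname{dist}(w,\mathbb R\setminus T_R).$$

*Proof.* We show that $|c_n^w-nF(w)|\le w$ for this function $F$. A round of the credit game pays Left $w-\ell$ if she wins it, and $r-w$ otherwise. Ties are won alternately by the two players. So if one player always bids $e$, all ties together contribute at most $|w-e|$ in absolute value. We use only such constant strategies, and hence the order of the declarations is irrelevant.

Suppose that $\lfloor w\rfloor_L=\lfloor w\rfloor_R=e$. A player who always bids $e$ loses nothing in untied rounds. Thus $|c_n^w|\le w$.

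Suppose that $w\in T_L$, and put $e=\lfloor w\rfloor_R$. Let $\ell_0$ and $r_0\le\infty$ be the least bids of Left and Right above $e$. The component of $T_L$ containing $w$ is $[\ell_0,r_0)$, so $F(w)=\min\{w-\ell_0,r_0-w\}$.

If Left always bids $\ell_0$, there are no ties, and each round pays her at least $F(w)$. If Right always bids $e$, each untied round pays her at most $w-\ell_0$. If $r_0-w<w-\ell_0$, he bids $r_0$ instead, and each untied round pays her at most $r_0-w$. This proves the bound. The case $w\in T_R$ is symmetric. ∎

Hence $\mu=0$, and $k$ is the least bid that belongs to exactly one player.

**Definition 13 (Strength).** The *strength* of $\mathcal B_L$ against $\mathcal B_R$ is
$$\sigma(\mathcal B_L,\mathcal B_R)=\lim_{t\to\infty}V(t,\tfrac12)=\xi+\frac1{2k}.$$

Equal sets have strength 0. Otherwise, for an integer $W\ge k$, the proof of Lemma 7 computes $\xi_W$ by finitely many rational operations on the bids below $2W$. By (5), this determines $\sigma$ within $1/W$.

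Exchanging the players replaces $F$ by $-F$, and $u_W(t,x)$ by $1-u_W(t,1/W-x)$. Therefore
$$\sigma(\mathcal B_R,\mathcal B_L)=-\sigma(\mathcal B_L,\mathcal B_R).\tag{8}$$

**Theorem 14 (Asymptotic Strength).** *Consider a unitary game whose bidding sets contain 0 and are not both $\{0\}$. For every $\varepsilon>0$ and every sufficiently large TB there is an $n_0$ with the following property. If $n\ge n_0$ and $\varepsilon\,\mathrm{TB}\le p\le(1-\varepsilon)\mathrm{TB}$, then, whoever holds the marker, both $\nu_n(z,p)$ and $\bar\nu_n(z,p)$ are within $\varepsilon\,\mathrm{TB}$ of*
$$\frac{p-\mathrm{TB}/2}{d}+\sigma(\mathcal B_L,\mathcal B_R)\,\mathrm{TB}.$$

In particular, pure strategies are optimal up to $o(\mathrm{TB})$ in this range.

Theorem 6 alone does not give this result, because the limits are now taken in the opposite order. Indeed, Theorem 6(ii) values a dollar at $1/k$ points, and Theorem 14 values it at $1/d$. We must show that on much larger heaps the thresholds spread further, without moving their center.

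### 4.2 A Firing Process

Given a height $Y\ge1$ and a center $s_0$, write $\Lambda_v(s)=\min\{Y,\max\{0,Y/2+v(s-s_0)\}\}$.

**Lemma 15 (Spreading).** *Let $K\ge d$ be an integer such that $\mathcal B_L$ and $\mathcal B_R$ have the same elements below $K$. There is a constant $C$, independent of $Y$ and $s_0$, such that $f\le\Lambda_K$ implies $S^nf\le\Lambda_d+C$ for all sufficiently large $n$.*

*Proof.* Let $0=e_0<\dots<e_J$ be the bids below $K$, and put $e_{J+1}=K$. Then $e_1=d$. For $v\in[0,e_J]$, let $v^+$ be the least $e_i$ greater than $v$. For $0\le i<J$, define
$$\varphi(g)=e_i\ \text{ on }[2e_i,\,e_i+e_{i+1}],\qquad\varphi(g)=g-e_{i+1}\ \text{ on }[e_i+e_{i+1},\,2e_{i+1}].$$
Put $\varphi(g)=0$ for $g\le0$ and $\varphi(g)=e_J$ for $g\ge2e_J$. The function $\varphi$ is nondecreasing and 1-Lipschitz, and $\varphi(v+v^+)=v$. If $0\le g\le e_J+K$ and $v=\varphi(g)$, then
$$2v\le g\le v+v^+,\qquad\text{with }g=v+v^+\text{ unless }v\text{ is one of the }e_i.\tag{9}$$
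In particular, $g-v\ge d$ if $v>0$.

In a real sequence $(y_j)_{j\in\mathbb Z}$, *gap* $j$ is $g=y_{j+1}-y_j$. To *fire* it is to add the amount $\varphi(g)$ to $y_j$ and subtract it from $y_{j+1}$. In round $n=1,2,\dots$ we fire all gaps $j\equiv n\pmod2$, and we call the result $y^n$. A round preserves the pointwise order between sequences and commutes with adding constants. So it is nonexpansive in the supremum norm. It also keeps a nondecreasing sequence nondecreasing.

*Step 1: a smooth start.* Let $I$ be an interval of $Y/K+O(1)$ integers, at least two, centered within $O(1)$ of $s_0$. Put
$$v_j=\min\{e_J,\ \tfrac16\operatorname{dist}(j,\mathbb Z\setminus I)\}.$$
Let $g_j=v_j+v_j^+$ for $j\in I$, and $g_j=0$ otherwise. Let $y^0$ vanish to the left of $I$, and let its gap $j$ be $g_j$ for odd $j$ and $g_j-2v_j$ for even $j$. We regard each even gap as having fired $v_j$, from size $g_j$, in round 0.

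Away from the ends of $I$, the gaps in $I$ alternate between $K+e_J$ and $K-e_J$. Hence $y^0=\Lambda_K+O(1)$, and its total rise is $Y'=Y+O(1)$. We claim:

(A) The amounts fired by adjacent gaps in consecutive rounds differ by at most $1/2$.

(B) Each gap is at most $e_J+K$ when it fires.

In round 1, an odd gap $j$ fires $v_j$. An even gap $j$ is then within $1/3$ of $g_j$, so in round 2 it fires an amount within $1/3$ of $v_j$. Thus $\|y^2-y^0\|\le1/2$. By nonexpansiveness, $\|y^{n+2}-y^n\|\le1/2$ for all $n$. The change in $y_j$ over two rounds is the difference between the amounts fired by gaps $j$ and $j-1$. This proves (A), which holds for rounds 0 and 1 by construction.

Claim (B) holds in rounds 0 and 1. Suppose that a gap $g\le e_J+K$ fires $v$. If $v=e_J$, its next size is at most $g$. If $v<e_J$, then by (A) and (9) its next size is at most $g+1\le2e_J+1\le e_J+K$. This proves (B), so (9) applies to every firing.

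*Step 2: the process bounds the thresholds.* Let $z_L$ and $z_R$ be the states in which Left and Right hold the marker. After subtracting a constant from $f$, we may assume that $f(z,s)\le y_s^0$. We claim that for $s\equiv n\pmod2$,
$$S^nf(z_L,s)\le y^n_s,\qquad S^nf(z_R,s)\le y^n_{s+1}.\tag{10}$$
Assume this for $n-1$, and write $y=y^{n-1}$, $g=y_{s+1}-y_s$ and $v=\varphi(g)$. The thresholds after the auction are bounded as follows.

| | Left then has the marker | Right then has the marker |
|---|---|---|
| Left wins | $y_{s-1}$ | $y_s$ |
| Right wins | $y_{s+1}$ | $y_{s+2}$ |

With the marker, Left bids the largest $e_i\le v$. If she wins, she needs at most $y_s+v$. If Right wins, he pays at least $v^+$ and she keeps the marker. She then needs at most $y_{s+1}-v^+\le y_s+v$, by (9). This is the first inequality.

Without the marker, Left bids the least $e_i\ge v$. We must show that she needs at most $y_{s+1}-v$. If she wins, she needs $y_s+e_i$, and $g\ge v+e_i$ by (9). If Right ties, she needs $y_{s+1}-e_i$, which is also small enough. If he overbids, she needs at most $y_{s+2}-e_{i+1}$.

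For this last case, let $v'$ be the amount fired by gap $s+1$ in round $n-1$. By (9), $y_{s+2}-y_{s+1}\le v'^+-v'$. So it suffices to show that
$$v'^+-v'\le e_{i+1}-v.$$
By (A), $|v'-v|\le1/2$, and hence $v'<e_{i+1}$. If $v'\ge e_i$, then $v'^+=e_{i+1}$ and $v'\ge v$. If $v'<e_i$, then $v'^+\le e_{i+1}-1$. The inequality holds in both cases, and (10) follows.

*Step 3: the limit of the process.* A sequence whose gaps are at most $d$ never changes. The sequence $y^0$ lies between two ramps of slope $d$ and height $Y'$, and hence so does every $y^n$. Thus only finitely many terms ever move. A firing preserves their sum, and it lowers the sum of their squares by $2v(g-v)\ge2dv$. So the total amount fired is finite, and $y^n$ converges to a sequence $y^\infty$ with all gaps at most $d$. (If $J=0$, this already holds for $y^0$.)

For a suitable constant $C_0\ge d$, the sequence $y^0$ satisfies
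$$y_j-y_i\ge d(j-i)-C_0\qquad\text{whenever }i<j,\ y_i>0,\ y_j<Y'.\tag{11}$$
We check that firing gap $s$ by an amount $v>0$ preserves (11). Put $h_j=y_j-dj$, so that the inequality reads $h_j\ge h_i-C_0$. Since $g-v\ge d$, the new values of $h_s$ and $h_{s+1}$ both lie in the old interval $[h_s,h_{s+1}]$. Also $y_{s+1}>0$ and $y_s<Y'$ before the firing.

So for $i\in\{s,s+1\}$ and $j>s+1$, the new inequality follows from the old one for $(s+1,j)$. For $i<s$ and $j\in\{s,s+1\}$, it follows from the old one for $(i,s)$. For the pair $(s,s+1)$ it holds because $C_0\ge d$.

Thus $y^\infty$ satisfies (11), and its gaps are at most $d$. It is therefore within $O(1)$ of a ramp of slope $d$ and height $Y'$, with some center $s_1$, and it differs from this ramp in $O(Y')$ terms. Conservation of the sum gives
$$0=\sum_j(y^0_j-y^\infty_j)=Y'(s_1-s_0)+O(Y').$$
Hence $s_1=s_0+O(1)$, and $y^\infty=\Lambda_d+O(1)$. Together with (10), this proves the lemma for $s\equiv n$. Translating by 1 gives the other parity. ∎

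*Proof of Theorem 14.* Fix a large integer $W$ and a small $\eta>0$. Put $N=\mathrm{TB}+1$, and take $f$ as in (7).

Suppose first that $k<\infty$. By Lemmas 7 and 8, for large TB there is an $n_1$ such that
$$S^{n_1}f\le\Lambda_k+\eta N,$$
where the ramp has height $N$ and center $s_0=(\xi_W-1/W+1/(2k))N$. By (5), $s_0\ge(\sigma-1/W)N$. We apply Lemma 15 with $K=k$.

If $k=\infty$, then $\sigma=0$, and $f$ itself is a ramp of slope $W$ with center $s_0\ge-N/W$. We apply Lemma 15 with $K=W$.

In either case, $S^nf\le\Lambda_d+\eta N+C$ for all large $n$. If $p\ge\eta N+C$, Lemma 5(a) now gives
$$\nu_n(z,p)\ge\Big(\sigma-\frac1W\Big)N+\frac{p-N/2-\eta N-C}{d}-1 .$$
This is the required lower bound. Applied to the conjugate game, it gives the matching upper bound on $\bar\nu_n$, by (8). Finally, $\nu_n\le\bar\nu_n$. ∎

### 4.3 Evaluating the Strength

Suppose that one player has all the bids of the other, and more. Then only the least extra bid matters.

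**Proposition 16 (Extreme Strength).** *If $\mathcal B_L\ne\mathcal B_R$, then $|\sigma|\le1/(2k)$. Moreover $\sigma=1/(2k)$ if and only if $T_R=\varnothing$. In particular, this holds if $\mathcal B_R\subsetneq\mathcal B_L$.*

*Proof.* The leftmost front of $u_W$ starts at 0 and ends at $\xi_W$. Its speed is the slope of a chord from the origin that lies below $F$. Since $F=0$ on $[0,k]$, this speed is never positive. If $F\ge0$, it is always zero, and $\xi=0$. Otherwise it is initially negative for large $W$, and $\xi\le\xi_W<0$. The lower bound on $\sigma$ follows from (8). ∎

Next suppose that $\mathcal B_L\cap\mathcal B_R=\{0\}$, and that Left owns the least positive bid $k_1$. Let $k_{j+1}$ be the least bid above $k_j$ that belongs to the other player. This list may be finite or infinite.

**Proposition 17 (Alternating Sum).** *In this setting, assume that $k_{j+1}/k_j\ge k_{j-1}/k_{j-2}$ whenever $j\ge3$ and $k_{j+1}$ exists. Then*
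$$\sigma=\frac1{2k_1}-\frac1{k_2}+\frac1{k_3}-\frac1{k_4}+\cdots.$$

*Proof.* Put $m_0=k_1$ and $m_j=(k_j+k_{j+1})/2$. If the list ends at $k_J$, let $m_J$ be any sufficiently large number. By Lemma 12,
$$F(w)=(-1)^{j+1}(w-k_j)\quad\text{on }[m_{j-1},m_j].$$
By the hypothesis, $|F(m_j)|/m_j$ is nondecreasing along each parity class of $j$.

Suppose that the solution is at some time a single ramp of slope $m_j$, with $j$ odd and with left end $x_0$. Its right corner gives one front. Its left corner gives a front from slope 0 to slope $m_{j-1}$, and a front of speed 1 from $m_{j-1}$ to $m_j$. Along the latter, $u$ increases at the rate $m_j-F(m_j)=k_j$. After time $1/k_j$ it reaches the height 1. The solution is then a single ramp of slope $m_{j-1}$, with right end $x_0+1/k_j$.

Symmetrically, for even $j$, a ramp of slope $m_j$ with right end $x_0$ becomes a ramp of slope $m_{j-1}$ with left end $x_0-1/k_j$. In the last stage, $j=1$, the left end does not move. Starting from $W=m_J$, we obtain
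$$\xi_W=\sum_{j=2}^J\frac{(-1)^{j+1}}{k_j}+O(1/W).$$
Now let $W\to\infty$. ∎

The hypothesis is vacuous for lists of at most three terms. This gives the cycle from the introduction:
$$\sigma(\{0,3\},\{0,2\})=\tfrac1{12},\qquad\sigma(\{0,5\},\{0,3\})=\tfrac1{30},\qquad\sigma(\{0,2\},\{0,5\})=\tfrac1{20}.$$

**Example 18 (Odd against Even).** Let Left bid 0 or any odd number, and let Right bid any even number. Theorem 10 applies with $\rho=0$ and $\alpha=\gamma=1/2$. By its proof, the limit profile at time $t^*=1$ has slope $5/2$ on $[-1/5,0]$ and slope $3/2$ on $[0,1/3]$. The corner between these slopes has height $1/2$. It moves at speed $-1$ and loses height at rate 2, so it reaches the left end at $x=-1/4$. After that the left end stays fixed. Thus $\xi=-1/4$ and $\sigma=1/4$. The alternating sum would give $\ln2-1/2$, so the hypothesis of Proposition 17 cannot be dropped.

Finally, we drop the assumption that both sets contain 0. As in [16], a player who cannot afford any bid loses the auction, and the opponent pays a valid bid.

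**Observation 19 (Least Bids).** *In a unitary game, let $\ell_0=\min\mathcal B_L$ and $r_0=\min\mathcal B_R$, where $0<\ell_0+r_0\le\mathrm{TB}$. Then $\nu_n$ and $\bar\nu_n$ are within $2\,\mathrm{TB}/(\ell_0+r_0)$ of $n(r_0-\ell_0)/(r_0+\ell_0)$.*

*Proof.* Let Left bid $\ell_0$ whenever she can. If she wins $i$ auctions and loses $j$, then $r_0j-\ell_0i\le\mathrm{TB}$. With $i+j=n$, this gives the lower bound on $i-j$. Right argues symmetrically. ∎

So if the least bids differ, the owner of the smaller one wins by a margin that is linear in the heap size.

## 5 Discussion

Theorem 14 and Observation 19 leave one case of the unitary classification open, namely that the two sets have the same positive least bid. There we only know that the score is $O(\mathrm{TB})$. We have also not treated subtraction sets other than $\{1\}$, or budget shares that tend to 0 or 1, and we give no rate of convergence.

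For general ergodic rulesets, Theorem 6 concerns the maximin function. The minimax function is covered by conjugation whenever the conjugate ruleset is ergodic. The two limits agree if the two credit curves are negatives of each other, as they are for unitary games. It would be useful to have a criterion for this in terms of the moves.

The largest remaining question is the analogue of Theorem 14 for general rulesets. In unitary games, the slow spreading of the thresholds preserves their center, because a firing moves equal amounts in both directions. What replaces this conservation law when the moves are partizan?

## References

[1] R. Anderson, L. Lovász, P. Shor, J. Spencer, É. Tardos and S. Winograd. Disks, balls, and walls: analysis of a combinatorial game. *Amer. Math. Monthly* 96 (1989).

[2] G. Avni, T. A. Henzinger and V. Chonev. Infinite-duration bidding games. *J. ACM* 66 (2019).

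[3] G. Avni and S. Sadhukhan. Mean-payoff and energy discrete-bidding games. *CSL 2026*. arXiv:2509.00506.

[4] G. Barles and P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.* 4 (1991).

[5] G. Bavly and R. Peretz. How to gamble against all odds. *Games Econom. Behav.* 94 (2015).

[6] E. Berlekamp. The economist's view of combinatorial games. In *Games of No Chance*, MSRI Publ. 29, 1996.

[7] S. Chatterjee and P. E. Souganidis. Convergence of deterministic growth models. arXiv:2108.00538.

[8] M. G. Crandall and P.-L. Lions. Viscosity solutions of Hamilton–Jacobi equations. *Trans. Amer. Math. Soc.* 277 (1983).

[9] M. G. Crandall, L. C. Evans and P.-L. Lions. Some properties of viscosity solutions of Hamilton–Jacobi equations. *Trans. Amer. Math. Soc.* 282 (1984).

[10] M. G. Crandall, H. Ishii and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.* 27 (1992).

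[11] C. M. Dafermos. Polygonal approximations of solutions of the initial value problem for a conservation law. *J. Math. Anal. Appl.* 38 (1972).

[12] M. Develin and S. Payne. Discrete bidding games. *Electron. J. Combin.* 17 (2010).

[13] A. Ehrenfeucht and J. Mycielski. Positional strategies for mean payoff games. *Internat. J. Game Theory* 8 (1979).

[14] L. C. Evans. The perturbed test function method for viscosity solutions of nonlinear PDE. *Proc. Roy. Soc. Edinburgh Sect. A* 111 (1989).

[15] P. Kant, U. Larsson, R. K. Rai and A. V. Upasany. Bidding combinatorial games. *Electron. J. Combin.* 31 (2024), P1.51.

[16] U. Larsson, N. Patel and R. K. Rai. Discrete Richman-bidding scoring games. arXiv:2003.05635, 2020.

[17] A. J. Lazarus, D. E. Loeb, J. G. Propp, W. R. Stromquist and D. H. Ullman. Combinatorial games under auction play. *Games Econom. Behav.* 27 (1999).
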